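# Stable Distributed Load Balancing: Nearly Tight Bounds for Indivisible Unit Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Requests to a replicated service often cannot be split, and a client that sees a less busy replica will move to it. We study load balancing on a bipartite graph in which every source carries one indivisible unit of load. The goal is a *stable* assignment, in which no source gains by switching to another neighboring worker. Earlier distributed algorithms take $O(d^5)$ rounds, or $O(d^4)$ when every source has two neighbors, where $d$ is the maximum degree.

We give a randomized CONGEST algorithm that takes $O(\sqrt{\Lambda}\log^3 n)+\log^{O(1)}n$ rounds on $n$ nodes. Here $\Lambda$ is any known upper bound on the optimal maximum load, and $\Lambda=d$ is always valid. We also show that the square root cannot be improved: in the LOCAL model, the deterministic and randomized complexities are both $\min\{\sqrt d,n^{1/3}\}$, up to factors polylogarithmic in $n$. The same bounds hold for stable orientations of simple graphs.

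Our algorithm starts from the proportional allocation approach of Ahmadian, Liu, Peng and Zadimoghaddam [2]. It rounds a fractional solution so accurately that one maximal matching removes all remaining instability.

**2012 ACM Subject Classification** Theory of computation → Distributed algorithms

**Keywords and phrases** Load balancing, Stable assignments, Semi-matchings, Distributed algorithms

## 1 Introduction

A large web service stores its data on many machines and must decide which machine answers each request. The usual model is a bipartite graph of sources and workers, in which a source may send its load only to its neighbors. The graph is too large to be handled in one place, so its nodes have to find an assignment by exchanging short messages.

Ahmadian, Liu, Peng and Zadimoghaddam [2] showed that this can be done quickly when loads are divisible. Their algorithm is nearly optimal for every symmetric, non-decreasing convex objective. It takes $O(\log n\log^2 d/\epsilon^3)$ CONGEST rounds, where $n$ is the number of nodes, $d$ is the maximum degree and $\epsilon$ is the precision. Its predecessors shifted load from busier to less busy neighbors, and needed a number of rounds polynomial in $d$ or $n$.

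Two issues remain. Many sources, such as sessions and jobs, cannot be divided. Also, a bound on a global objective promises nothing to an individual source, which may be left on a busy worker next to a less busy one. Both issues are addressed by *stable assignments*. Every source sends its unit of load to a single worker, and that worker's load exceeds the load of each alternative by at most one. Such an assignment is a pure Nash equilibrium. It is also locally optimal for all symmetric convex objectives at once.

For this problem the known algorithms still pay a large polynomial in $d$. Czygrinow et al. [12] gave an $O(d^5)$-round algorithm. Brandt et al. [8] obtained $O(d^4)$ for *stable orientations*, the case in which the sources are the edges of a graph. We determine the correct polynomial, up to factors polylogarithmic in $n$. Throughout, sources have unit load and workers are identical.

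▶ **Theorem 1** (Informal). *Suppose the nodes know an upper bound $\Lambda\ge1$ on the optimal maximum load, for example $\Lambda=d$. Then a randomized CONGEST algorithm finds a stable assignment with high probability in $O(\sqrt\Lambda\log^3 n)+\log^{O(1)}n$ rounds.*

The degrees play no further role. For example, stable orientations of planar graphs take polylogarithmically many rounds. Theorem 1 follows from a trade-off that needs no knowledge of the optimum.

▶ **Theorem 2** (Informal). *For $1/n\le\epsilon\le1$, a randomized CONGEST algorithm finds in $O(\epsilon^{-1/2}\log^3n)+\log^{O(1)}n$ rounds an integral assignment with the following properties, with high probability. No source can gain more than a factor $1+\epsilon$ by moving. Every worker's load is within $\sqrt\epsilon L^*_w+2$ of its optimal fractional load $L_w^*$.*

The square root is optimal, even with unbounded messages.

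▶ **Theorem 3** (Informal). *In the LOCAL model with $n$ and $d$ known, the deterministic and randomized complexities of stable assignment and of stable orientation are $\min\{\sqrt d,n^{1/3}\}$, up to factors polylogarithmic in $n$. For $d\le n^{3/5}$, both problems require $\Omega(\min\{d,\sqrt{d\log n}\})$ rounds.*

Thus the CONGEST complexity is also determined up to polylogarithmic factors when $d\le n^{2/3}$. The last bound shows that some dependence on $n$ in Theorem 1 is necessary.

### 1.1 Related work

Stable assignments are also called locally optimal semi-matchings. The algorithms of [8, 12] are deterministic, and their running times do not depend on $n$. For such algorithms $\Omega(d)$ rounds are necessary [8, 14], and Brandt et al. conjecture that $\Omega(d^2)$ are. We do not settle that conjecture. Theorem 3 does show that any instance requiring $\Omega(d)$ rounds must have $2^{d^{\Omega(1)}}$ nodes.

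Balliu et al. [5] allow polylogarithmic factors in $n$, as we do. They solve a general class of local potential problems in the LOCAL model, with polynomial dependence on $d$. For locally optimal cuts they prove a lower bound of $\Omega(\min\{d,\sqrt n\})$. By Theorem 3, stable orientations are polynomially easier.

Approximation algorithms for global objectives appear in [2, 4], and in [7] for unrelated machines. Christiansen, van der Hoog and Rotenberg [10] compute approximately balanced fractional orientations and use them to estimate each optimal load. None of these works gives a stable integral assignment.

The standard distributed rounding tool is degree splitting [17, 20]. It achieves error about $\gamma d$ in a number of rounds proportional to $1/\gamma$, up to logarithmic factors. We need constant error, for which this would cost at least $d$ rounds.

### 1.2 Technical Overview

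To see where the square root comes from, consider a path of workers with $d$ sources between each consecutive pair. Stability allows the load to change by one at each step. A stretch of $r$ workers can therefore absorb about $r^2$ extra units. At most $d$ units can enter it, so a disturbance can be contained within distance about $\sqrt d$. Our lower bound is a branching version of this example.

The algorithm first computes a fractional assignment in which every source uses only nearly least loaded neighbors. We use proportional allocation [1, 2], with each weight tied to a large negative power of the load, and add Nesterov's momentum [22]. Momentum has been applied to fractional orientations [19] and, in width-independent form, to packing problems [3, 11].

The main work is to turn this into an *exactly* stable assignment. Repairing one unhappy source can make others unhappy, and such cascades are what make the earlier algorithms slow. Our key observation is that they disappear if every fractional load is rounded to its floor or ceiling, up to a small slack. A source can then be unhappy only if two workers with fractional loads close to the same integer $k$ were rounded to $k+1$ and $k-1$. Moving the source gives both workers load $k$, and neither is ever involved again.

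It remains to round this accurately with short messages. We repeatedly project a Gaussian vector onto a cube, as in Rothvoss's partial coloring algorithm [23], and set aside low-degree workers in the spirit of Beck and Fiala [6]. Preserving the loads exactly would be a global computation, so we only penalize changes to them. For exact stability, this gives a quadratic program with condition number $O(\Lambda\log^2n)$, and hence a second square root. The edges that survive form a sparse graph, in which augmenting paths have logarithmic length.

## 2 Preliminary

The input is a bipartite graph $G(S,W,E)$ with $n=|S|+|W|$ nodes and maximum degree at most $d$. The neighborhood $N_s$ of each source $s$ is nonempty. A *fractional assignment* is a vector $x\in\mathbb R_{\ge0}^E$ with $\sum_{w\in N_s}x_{s,w}=1$ for all $s$. The *load* and the *level* of a worker are

$$L_w(x)=\sum_s x_{s,w},\qquad h_w(x)=\ln(1+L_w(x))\in[0,\ln n].$$

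An *integral assignment* maps each source $s$ to some $\sigma(s)\in N_s$. We write $\ell_w$ for its loads.

▶ **Definition 4** (Stability). *An integral assignment is **$\epsilon$-stable** if $\ell_{\sigma(s)}\le(1+\epsilon)(\ell_{w}+1)$ for all $s\in S$ and $w\in N_s$. It is **stable** if it is $0$-stable.*

Since loads are integers, an $\epsilon$-stable assignment whose loads are at most $1/\epsilon$ is stable.

Let $x^*$ minimize $\sum_wL_w(x)^2$, let $L^*=L(x^*)$, and let $\mathsf{OPT}=\max_wL_w^*$. In $x^*$, every source uses only least loaded neighbors. It is classical that $L^*$ minimizes every symmetric convex function of the loads (see [15]). Indeed, a source that sends load to an upper level set of $L^*$ has all its neighbors in that set. So every feasible load vector $L$ puts at least as much load on the set as $L^*$ does. The sum of the $k$ largest entries of $L$ is concave in $k$, so $L$ majorizes $L^*$.

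**Model.** Nodes communicate over the edges of $G$ in synchronous rounds. Messages have $O(\log n)$ bits in CONGEST and are unbounded in LOCAL. Nodes know $n$ and have distinct $O(\log n)$-bit identifiers. Our algorithms also work with an upper bound in place of $n$, so we assume that $n$ exceeds a suitable constant. "With high probability" means with probability $1-O(n^{-c})$, for any fixed $c$.

In the *stable orientation* problem, the workers and sources are the vertices and edges of a simple graph, which is also the communication network. Each source can be simulated by one of its endpoints. When we state bounds for this problem, $n$ counts only the vertices.

We use one distributed subroutine. A flow in a layered directed graph is *blocking* if every path from the first layer to the last contains a saturated arc.

▶ **Lemma 5** (Haeupler, Hershkowitz and Saranurak [18]). *Consider a directed graph with $r$ layers, arcs only from each layer to the next, and polynomially bounded integer capacities. An integral blocking flow can be computed with high probability in $\mathrm{poly}(r,\log n)$ CONGEST rounds.*

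## 3 Algorithm

Algorithm 1 has four stages: a fractional solution, sparsification, rounding and repair. A *violation* is a triple $(w,s,w')$ with $\sigma(s)=w$, $w'\in N_s$ and $\ell_w>(1+\epsilon)(\ell_{w'}+1)$.

**Algorithm 1** STABLE LOAD BALANCING$(G,\epsilon)$.

1. Let $x\leftarrow$ ACCELERATED PROPORTIONAL ALLOCATION$(G,\epsilon)$. Each worker sets
$$L_w=L_w(x),\quad t_w=\tfrac1{30}(1+\epsilon L_w),\quad \mathrm{lo}_w=\lfloor L_w-2t_w\rfloor,\quad \mathrm{hi}_w=\lceil L_w+2t_w\rceil .$$
2. Let $H\leftarrow$ SPARSIFY$(x,t)$.
3. Assign each source along any one of its edges in $H$. Shift sources along short paths of $H$ until $\mathrm{lo}_w\le\ell_w\le\mathrm{hi}_w$ for all $w$ (Lemma 17).
4. Find a maximal set of violations in which no worker appears twice. For each chosen $(w,s,w')$, move $s$ to $w'$.

In the first stage, worker $w$ holds a weight $e^{u_w}$ and sources split their load proportionally:

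$$x_{s,w}(u)=\frac{e^{u_w}}{\sum_{w'\in N_s}e^{u_{w'}}}.$$

To obtain the *trimmed* assignment $\bar x(u)$, each source rounds its shares down to multiples of $n^{-4}$ and adds the remainder to a largest share. Algorithm 2 seeks weights equal to $(1+\text{load})^{-p}$, for increasing values of $p$.

**Algorithm 2** ACCELERATED PROPORTIONAL ALLOCATION$(G,\epsilon)$.

1. Set $p\leftarrow p_0=(64\ln n)^2$ and $u\leftarrow0$.
2. Repeat $\lceil(p+1)\ln(p^2\ln n)\rceil$ times: $u\leftarrow\frac p{p+1}\big(u-h(x(u))\big)$.
3. While $p<p_0/\epsilon$, run the following *epoch*.
   - Set $p\leftarrow4p$ and $\bar u\leftarrow4u$. Then set $u\leftarrow\bar u$ and $z\leftarrow\bar u$.
   - Set $C_w=e^{-\bar u_w/p}$, $R=32\sqrt p\ln n$, $\tau=1/(4R)$ and $\mu=1/(3p)$.
   - Repeat $\Theta(\tau^{-1}\log n)$ times, at all workers in parallel:
     - $y_w\leftarrow(1-\tau)u_w+\tau z_w$;
     - $g_w\leftarrow1+L_w(x(y))-e^{-y_w/p}$;
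     - $z'_w\leftarrow(1-\tau)z_w+\tau y_w-\tau g_w/(\mu C_w)$, clipped to $[\bar u_w-R,\bar u_w+R]$;
     - $u_w\leftarrow y_w+\ln\big(1+\tau(z_w'-z_w)\big)$, and then $z_w\leftarrow z_w'$.
   - Set $u\leftarrow z$.
4. Return $\bar x(u)$.

The second stage shrinks the support of $x$ while changing the loads very little. It runs for $T=\lceil24(c+2)\ln n\rceil$ phases with penalty $\lambda=32(c+2)T\ln n$.

**Algorithm 3** SPARSIFY$(x,t)$.

Initially all edges in the support of $x$ are *active*. Repeat the following phase $T$ times, and return the support of $x$.

1. Each worker with at most 24 active edges deactivates them and marks them *secondary*.
2. Each source with exactly one active edge deactivates it and marks it *primary*.
3. Each source groups its active edges into disjoint pairs, leaving out at most one. Write the pairs as $(e_j,e_j')$ for $1\le j\le m$, with $a_j:=x_{e_j}\le x_{e_j'}$.
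4. For $f\in[-1,1]^m$, *applying* $f$ means moving $a_jf_j$ from $e_j$ to $e_j'$ for every $j$. Let $(Mf)_w$ be the resulting change in the load of $w$, divided by $t_w$.
5. Draw $\xi\sim\mathcal N(0,16I_m)$ and apply
$$f(\xi)=\arg\min_{f\in[-1,1]^m}\ \tfrac12\|f-\xi\|_2^2+\tfrac\lambda2\|Mf\|_2^2. \tag{1}$$
6. Delete the edges whose value is now zero.

## 4 Analysis

The formal versions of Theorems 2 and 1 are as follows.

▶ **Theorem 6.** *Let $1/n\le\epsilon\le1$. Algorithm 1 runs in $O(\epsilon^{-1/2}\log^3n)+\log^{O(1)}n$ CONGEST rounds. With high probability, its output is $\epsilon$-stable and satisfies $|\ell_w-L_w^*|\le\sqrt\epsilon L_w^*+2$ for all $w\in W$.*

In particular, $\Phi(\ell)\le\Phi((1+\sqrt\epsilon)L'+2\cdot\mathbf 1)$ for every feasible fractional load vector $L'$ and every symmetric, non-decreasing convex $\Phi$.

▶ **Corollary 7.** *Given $\Lambda\ge\max\{1,\mathsf{OPT}\}$, a stable assignment can be computed with high probability in $O(\sqrt\Lambda\log^3n)+\log^{O(1)}n$ CONGEST rounds.*

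**Proof.** Take $1/\epsilon=\min\{4\Lambda,n\}$ in Theorem 6. Every load is at most $\min\{2\Lambda+2,n\}\le1/\epsilon$, so the output is stable. ◀

Section 4.1 collects basic facts, and Section 4.2 analyzes the fractional stage. Sections 4.3 and 4.4 treat sparsification and rounding. Section 4.5 shows that a single repair step suffices.

### 4.1 Basic Observations

For $\eta>0$ and $b\ge1$, call $x$ *$(\eta,b)$-balanced* if

$$b+L_w(x)\le e^\eta\,(b+L_{w'}(x))\qquad\text{whenever }x_{s,w}>0\text{ and }w'\in N_s.$$

This local condition nearly determines every load. A similar statement for orientations is [10, Theorem 12].

▶ **Lemma 8.** *If $x$ and $x'$ are both $(\eta,b)$-balanced, then for every worker $v$,*
$$\left|\ln\frac{b+L_v(x)}{b+L_v(x')}\right|\le2\sqrt{\eta\ln|W|}+\eta .$$

**Proof.** Let $\phi_w=\ln(b+L_w(x))$, $\phi'_w=\ln(b+L_w(x'))$ and $\rho=\phi_v-\phi_v'$. By symmetry it suffices to bound $\rho$ from above. Define
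$$X_j=\{w:\ \phi_w\ge\phi_v-j\eta\ \text{ and }\ \phi'_w\le\phi'_v+j\eta\}.$$

Suppose $w\in X_j$, $x_{s,w}>0$ and $x'_{s,w'}>0$. Then $\phi_{w'}\ge\phi_w-\eta$ and $\phi'_{w'}\le\phi'_w+\eta$, so $w'\in X_{j+1}$. Hence the load of $X_j$ under $x$ is at most the load of $X_{j+1}$ under $x'$. Adding $b|X_j|\le b|X_{j+1}|$ gives
$$|X_j|\,e^{\phi_v-j\eta}\le|X_{j+1}|\,e^{\phi_v'+(j+1)\eta}.$$

Since $v\in X_0$, it follows that $|W|\ge|X_J|\ge e^{J\rho-J^2\eta}$ for every $J\ge1$. Take $J=\lfloor\sqrt{\ln|W|/\eta}\rfloor+1$. ◀

Next we identify the weights that Algorithm 2 seeks. Consider the convex function
$$F_p(u)=\sum_{s\in S}\ln\sum_{w\in N_s}e^{u_w}+\sum_{w\in W}\big(u_w+pe^{-u_w/p}\big).$$
Its gradient has entries $1+L_w(x(u))-e^{-u_w/p}$. The following contraction argument is familiar from unbalanced matrix scaling [9].

▶ **Lemma 9.** *The map $u\mapsto\frac p{p+1}(u-h(x(u)))$ contracts $\|\cdot\|_\infty$ by the factor $\frac p{p+1}$. Its fixed point $u^p$ satisfies $u^p=-p\,h(x(u^p))$ and minimizes $F_p$.*

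**Proof.** We have
$$u_w-h_w(x(u))=-\ln\Big(e^{-u_w}+\sum_{s:\,w\in N_s}\frac1{\sum_{w'\in N_s}e^{u_{w'}}}\Big).$$
This is non-decreasing in every coordinate of $u$. It increases by $a$ when $a$ is added to all coordinates. Hence it is 1-Lipschitz in $\|\cdot\|_\infty$. The fixed point equation rearranges to $u^p=-p\,h(x(u^p))$, which says that $\nabla F_p(u^p)=0$. ◀

Write $h^p=-u^p/p$ and $h^*=h(x^*)$.

▶ **Lemma 10.** *Let $1\le p\le n^2$ and $\|u-u^p\|_\infty\le1/p$. Then $\bar x(u)$ is $(5\ln n/p,\,1)$-balanced. Both $h(\bar x(u))$ and $h^p$ are within $10\ln n/\sqrt p$ of $h^*$ in every coordinate.*

**Proof.** The entries of $x(u)$ and $x(u^p)$ agree within a factor $e^{2/p}$. Trimming changes each load by at most $n^{-2}\le1/p$. Thus $\|h(\bar x(u))-h^p\|_\infty\le3/p$.

If $\bar x_{s,w}(u)>0$, then $x_{s,w}(u)\ge n^{-4}$, so $u_{w'}-u_w\le4\ln n$ for all $w'\in N_s$. Therefore
$$h_w(\bar x(u))-h_{w'}(\bar x(u))\le\frac{4\ln n+2}p+\frac6p\le\frac{5\ln n}p.$$

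Lemma 8, applied to $\bar x(u)$ and $x^*$, gives $\|h(\bar x(u))-h^*\|_\infty\le(2\sqrt5+5)\ln n/\sqrt p$. Adding $3/p$ gives the claim for $h^p$. ◀

### 4.2 Accelerated Proportional Allocation

Fix an epoch. Let $Q$ and $Q^+$ be the cubes centered at $\bar u$ with radii $R$ and $2R$, and let $\|v\|_C^2=\sum_wC_wv_w^2$. Since $p\ge p_0$, we have $2R\le p$. Hence
$$C_w/e\le e^{-v_w/p}\le eC_w\qquad\text{for all }v\in Q^+. \tag{2}$$
In particular, $F_p$ is $\mu$-strongly convex on $Q^+$ with respect to $\|\cdot\|_C$.

The numbers $C_w$ play the role of the target capacities in [2]. During an epoch, the load of $w$ may be far larger than $C_w$. The next lemma shows that this is harmless when the weights are multiplied by factors $1+\theta_w$.

▶ **Lemma 11.** *Let $\|\theta\|_\infty\le1/2$ and $u'_w=y_w+\ln(1+\theta_w)$, where $y,u'\in Q^+$. Then*
$$F_p(u')\le F_p(y)+\langle\nabla F_p(y),\theta\rangle+3\|\theta\|_C^2.$$

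**Proof.** The term of source $s$ increases by
$$\ln\Big(1+\sum_wx_{s,w}(y)\theta_w\Big)\le\sum_wx_{s,w}(y)\theta_w.$$
Let $\Delta_w=\ln(1+\theta_w)$, so that $\theta_w-\theta_w^2\le\Delta_w\le\theta_w$ and $|\Delta_w|\le2|\theta_w|$. By Eq. (2), the term of worker $w$ increases by at most
$$\Delta_w-e^{-y_w/p}\Delta_w+\frac{eC_w}{2p}\Delta_w^2\le(1-e^{-y_w/p})\theta_w+\Big(e+\frac{2e}p\Big)C_w\theta_w^2 .$$
Summing, and using $e+2e/p\le3$, proves the claim. ◀

We use the standard analysis of momentum [22] in the following form. A proof is in Appendix A.

▶ **Lemma 12.** *Let $Q\subseteq Q^+$ be compact convex sets and $0<\tau<1$. Let $F$ be differentiable and $\mu$-strongly convex on $Q^+$ for a Euclidean norm, with minimizer $v^*\in Q$. Given $u\in Q^+$ and $z\in Q$, put $y=(1-\tau)u+\tau z$, $g=\nabla F(y)$ and*
$$z'=\arg\min_{v\in Q}\ \tau\langle g,v\rangle+\tfrac{\tau\mu}2\|v-y\|^2+\tfrac{(1-\tau)\mu}2\|v-z\|^2 .$$
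*Suppose $u'\in Q^+$ satisfies*
$$F(u')\le F(y)+\tau\langle g,z'-z\rangle+\tfrac{(1-\tau)\mu}2\|z'-z\|^2. \tag{3}$$
*Then $\Psi(u,z):=F(u)-F(v^*)+\frac\mu2\|z-v^*\|^2$ satisfies $\Psi(u',z')\le(1-\tau)\Psi(u,z)$.*

**Precision.** In both of our uses of Lemma 12, the dimension, the diameter of $Q^+$, $1/\tau$ and all transmitted numbers are at most $n^{O(1)}$. With $O(\log n)$-bit messages, gradients can be computed to within $n^{-c'}$ for any constant $c'$. This adds at most $n^{O(1)-c'}$ to $\Psi$ in each iteration, and so at most $n^{O(1)-c'}/\tau$ in total. Errors in the contraction of Lemma 9 accumulate in the same way. We take $c'$ large enough that these errors are negligible.

▶ **Lemma 13.** *Algorithm 2 takes $O(\epsilon^{-1/2}\log^3n)$ rounds. Its output $x$ is $(\epsilon/1000,\,1)$-balanced, and $|L_w(x)-L_w^*|\le\frac{\sqrt\epsilon}2(1+L_w^*)$ for all $w$.*

**Proof.** Throughout, $p\le4p_0/\epsilon\le n^2$. We show that $\|u-u^p\|_\infty\le1/p$ after line 2 and after each epoch. For line 2 this follows from Lemma 9, because $\|u^p\|_\infty\le p\ln n$.

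Consider an epoch with parameter $p$. By induction and Lemma 10,
$$\|\bar u-u^p\|_\infty\le\frac{16}p+p\,\|h^{p/4}-h^p\|_\infty\le\frac{16}p+30\sqrt p\ln n\le R.$$
Thus $u^p\in Q$. As $R\le p/2$, we also get $1/2\le C_w\le2n$.

Suppose an iteration starts with $u\in Q^+$ and $z\in Q$. The vector $z'$ that it computes is the one in Lemma 12. Put $\theta=\tau(z'-z)$, so $\|\theta\|_\infty\le2R\tau=1/2$. The new value of $u$ can be written as
$$u'=(1-\tau)u+\tau(z'-\zeta),\qquad 0\le\zeta_w\le\theta_w^2/\tau\le R.$$
Hence $u'\in Q^+$. Since $3\tau^2\le(1-\tau)\mu/2$, Lemma 11 gives Eq. (3).

So $\Psi$ shrinks by the factor $1-\tau$ in each iteration. Initially $\Psi\le n^{O(1)}$, and always $\Psi\ge\frac\mu4\|z-u^p\|_\infty^2$. Therefore $O(\tau^{-1}\log n)=O(\sqrt p\log^2n)$ iterations complete the induction step. Each iteration takes $O(1)$ rounds, and the sum over epochs is geometric.

At the end $p\ge p_0/\epsilon$. Lemma 10 then gives the balance claim and $\|h(x)-h^*\|_\infty\le\sqrt\epsilon/6$, which implies the bound on the loads. ◀

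From now on, $x$, $L_w$ and $t_w$ denote the values in line 1 of Algorithm 1. Lemma 13 implies
$$L_{w'}\ge L_w-t_w\qquad\text{whenever }x_{s,w}>0\text{ and }w'\in N_s. \tag{4}$$

### 4.3 Sparsification

The random move in Eq. (1) barely changes any load, yet it deletes many edges.

▶ **Lemma 14.** *Let $M$ be any matrix with $m$ columns, and let $f=f(\xi)$ be as in Eq. (1).*

1. *For every row $w$ and every real $a$, $\ \mathbb E\,e^{a(Mf)_w}\le e^{2a^2/\lambda}$.*
2. *If $\operatorname{rank}M\le m/4$, the expected number of indices $j$ with $f_j=1$ is at least $m/4$.*

**Proof.** Let $f'=f(\xi')$. Adding the optimality conditions for $f$ and $f'$ gives
$$\|f-f'\|_2^2+\lambda\|M(f-f')\|_2^2\le\langle\xi-\xi',f-f'\rangle\le\|f-f'\|_2^2+\tfrac14\|\xi-\xi'\|_2^2 .$$
So $f$ is 1-Lipschitz in $\xi$, and $(Mf)_w$ is $\frac1{2\sqrt\lambda}$-Lipschitz. Since $f(-\xi)=-f(\xi)$, the mean of $(Mf)_w$ is zero. The first claim is now Gaussian concentration for Lipschitz functions.

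For the second claim, let $J=\{j:|f_j|<1\}$ and let $M_J$ consist of the corresponding columns. Fix $J$ and the signs of the other coordinates. The vectors $\xi$ that produce this pattern form a region defined by finitely many linear inequalities. On this region,
$$f_J=(I+\lambda M_J^\top M_J)^{-1}(\xi_J-\text{a constant vector}).$$
The inverse matrix is positive definite, and has eigenvalue 1 with multiplicity at least $|J|-m/4$. Hence $\operatorname{div}f\ge|J|-m/4$ almost everywhere.

By Gaussian integration by parts [25],
$$16\,\mathbb E\operatorname{div}f=\mathbb E\langle\xi,f\rangle\le\mathbb E\|\xi\|_1\le4m.$$
Thus $\mathbb E|J|\le m/2$. By symmetry, each coordinate is equally likely to be $1$ or $-1$. ◀

Call an edge set $H$ *thin* if its edges can be marked primary or secondary so that each source has at most one primary edge and each worker has at most 24 secondary edges.

▶ **Lemma 15.** *Algorithm 3 can be implemented in $O(\epsilon^{-1/2}\log^3n)$ rounds. With high probability, its output $H$ is thin, is contained in the support of $x$, and supports a fractional assignment with loads $L'$ satisfying $|L_w'-L_w|\le t_w$ for all $w$.*

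**Proof.** Applying any $f\in[-1,1]^m$ preserves nonnegativity and the total of each source, and does not enlarge the support.

*Progress.* Suppose a phase starts with $m_0$ active edges. After line 1, at most $m_0/24$ workers have active edges, so $\operatorname{rank}M\le m_0/24$. If lines 1 and 2 leave more than $m_0/2$ active edges, then $m\ge m_0/6$. By Lemma 14, at least $m_0/24$ edges are then deleted in expectation.

In either case, the expected number of active edges falls by a factor $23/24$. After $T$ phases it is at most $n^{-c}$. When no active edge remains, $H$ is thin, because each node marks edges at most once.

*Loads.* Fix a worker $w$ and a number of phases. The first claim of Lemma 14 holds in each phase, conditionally on the past. So the sum of $(Mf)_w$ over these phases exceeds $1/2$ in absolute value with probability at most $2e^{-\lambda/(32T)}=2n^{-c-2}$. With high probability, all these sums are at most $1/2$ in absolute value. Assume this from now on.

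*Implementation.* Suppose that, at the start of a phase, each current load is within $t_w$ of $L_w$. Write $j\sim w$ if pair $j$ has an edge at $w$. Then $\sum_{j\sim w}a_j^2\le\sum_{j\sim w}a_j\le L_w+t_w$. By Cauchy–Schwarz,
$$\|Mf\|_2^2\le\sum_w\frac{L_w+t_w}{t_w^2}\sum_{j\sim w}f_j^2\le\frac{510}\epsilon\|f\|_2^2 .$$
Here we used $L_w/t_w^2\le225/\epsilon$ and $1/t_w\le30$, and that each pair meets two workers.

The objective in Eq. (1) is therefore 1-strongly convex and $B$-smooth, for $B=1+510\lambda/\epsilon$. Apply Lemma 12 with $Q=Q^+=[-1,1]^m$, $\tau=1/(2\sqrt B)$ and $u'=y+\tau(z'-z)$. With high probability $\|\xi\|_\infty\le n$, and then $O(\sqrt B\log n)=O(\epsilon^{-1/2}\log^2n)$ iterations find $f(\xi)$ to within $n^{-3}$ in each coordinate.

Each source stores the coordinates of its own pairs. A gradient takes $O(1)$ rounds: sources send their proposed changes, and each worker returns their sum divided by $t_w^2$.

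Finally, we set to 1 every computed coordinate within $n^{-3}$ of 1. All the deletions counted above then take place. The total error in each load is at most $2Tn^{-2}\le t_w/2$. So the loads stay within $t_w$ of $L_w$, which completes the induction over phases. ◀

### 4.4 Rounding

Assume that the conclusion of Lemma 15 holds, and let $\delta=1/30$. For an integral assignment $\sigma$ that uses only edges of $H$, draw an arc $w\to w'$ if some source assigned to $w$ has an $H$-edge to $w'$.

▶ **Lemma 16.** *There is $r=O(\log n)$ such that, for every such $\sigma$ and every worker $v$:*

- *some worker $w$ with $\ell_w<\mathrm{hi}_w$ can be reached from $v$ by at most $r$ arcs;*
- *some worker $w$ with $\ell_w>\mathrm{lo}_w$ can reach $v$ by at most $r$ arcs.*

**Proof.** Note that $\mathrm{hi}_w\ge L_w'+\delta$ and $\mathrm{lo}_w\le L'_w-\delta$.

Let $X_i$ be the set of workers reachable from $v$ by at most $i\ge1$ arcs, and let $X_0=\{v\}$. Suppose that $\ell_w\ge\mathrm{hi}_w$ throughout $X_i$. Then $\sum_{w\in X_i}(\ell_w-L_w')\ge\delta|X_i|$. So at least $\delta|X_i|$ sources are assigned inside $X_i$ and have an $H$-neighbor outside it.

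Such a source has one edge to $X_i\setminus X_{i-1}$ and another to $X_{i+1}\setminus X_i$. At least one of the two is secondary. Hence
$$\delta|X_i|\le24\,|X_{i+1}\setminus X_{i-1}|,\qquad\text{so}\qquad|X_{i+1}|\ge(1+\delta/24)|X_{i-1}|.$$
This can hold for only $O(\log n)$ consecutive values of $i$.

For the second claim, let $X_i$ be the set of workers that reach $v$ by at most $i$ arcs. If $\ell_w\le\mathrm{lo}_w$ throughout $X_i$, then at least $\delta|X_i|$ sources are assigned outside $X_i$ and have an $H$-neighbor inside it. Each again has edges to both $X_i\setminus X_{i-1}$ and $X_{i+1}\setminus X_i$, and the same growth bound follows. ◀

▶ **Lemma 17.** *With high probability, line 3 of Algorithm 1 can be carried out in $\log^{O(1)}n$ rounds.*

**Proof.** Form a network with unit-capacity arcs $\sigma(s)\to s$, and $s\to w$ for the other $H$-neighbors $w$ of $s$. Sending one unit along a path reassigns the sources on it. This changes only the loads of its two endpoints.

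In the first pass, give worker $w$ supply $(\ell_w-\mathrm{hi}_w)_+$ and demand $(\mathrm{hi}_w-\ell_w)_+$. Each worker simulates a private terminal node for this purpose. Run $r$ phases of Dinic's algorithm [13]. Phase $i$ builds, by breadth-first search, the layered graph of supply-to-demand paths through $i$ sources, and applies Lemma 5 to it.

Afterwards, no remaining supply is within $r$ worker-to-worker arcs of a remaining demand. By Lemma 16, no supply remains, so $\ell\le\mathrm{hi}$.

In the second pass, use supplies $(\ell_w-\mathrm{lo}_w)_+$ and demands $(\mathrm{lo}_w-\ell_w)_+$. By Lemma 16, no demand remains at the end. A load that rises in this pass rises only to $\mathrm{lo}_w$, so the upper bounds still hold. ◀

### 4.5 Main Proof

The next lemma is the reason that repairs do not cascade. Let $[a]$ denote the integer nearest to $a$.

▶ **Lemma 18.** *Assume Eq. (4). Let $\sigma$ be an integral assignment with $\mathrm{lo}\le\ell\le\mathrm{hi}$, and let $(w,s,w')$ be a violation with $x_{s,w}>0$. Then there is an integer $k$ such that*

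1. $[L_w]=[L_{w'}]=k$, $\ \ell_w=k+1$ *and* $\ell_{w'}=k-1$;
2. $\mathrm{lo}_{v}\ge k-1$ *for every $v\in N_s$.*

**Proof.** Put $k=\ell_{w'}+1$, $\alpha=\epsilon/30$ and $\beta=1/\epsilon$. Then $t_v=\alpha(\beta+L_v)$ for every worker $v$. Using in turn $\ell_w\le\mathrm{hi}_w$, Eq. (4) and $\ell_{w'}\ge\mathrm{lo}_{w'}$, we get
$$\begin{aligned}\beta+\ell_w-1&<(1+2\alpha)(\beta+L_w)\le\frac{1+2\alpha}{1-\alpha}(\beta+L_{w'})\\&<\frac{1+2\alpha}{(1-\alpha)(1-2\alpha)}(\beta+k)\le(1+6\alpha)(\beta+k).\end{aligned}\tag{5}$$

Thus $\ell_w-1-k<(1+\epsilon k)/5$. Since we have a violation, $\ell_w>k+\epsilon k$. Together these inequalities give $\epsilon k<3/2$. It follows that $\ell_w=k+1$ and $\alpha(\beta+k)<1/12$.

The left side of Eq. (5) therefore equals $\beta+k$. So both $\beta+L_w$ and $\beta+L_{w'}$ lie between $(1-4\alpha)(\beta+k)$ and $(1+4\alpha)(\beta+k)$. Hence $L_w$ and $L_{w'}$ are within $1/3$ of $k$, which proves the first claim.

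For $v\in N_s$, Eqs. (4) and (5) give
$$\beta+L_v-2t_v\ge(1-2\alpha)(1-\alpha)(\beta+L_w)\ge(1-5\alpha)(\beta+k)>\beta+k-1 .$$
This proves the second claim. ◀

**Proof of Theorem 6.** After line 3, we have $\mathrm{lo}\le\ell\le\mathrm{hi}$, and every source uses an edge in the support of $x$. By Lemma 18, each violation leads from a worker with $\ell=[L]+1$ to a worker with $\ell=[L]-1$. These two classes are disjoint. Line 4 is therefore one blocking flow computation with constantly many layers, in which each worker has unit supply or unit demand. The round bound follows from Lemmas 5, 13, 15 and 17.

Call a worker *touched* if it appears in a chosen violation. A touched worker ends with load $[L_w]$, and all other loads are unchanged. So $\mathrm{lo}\le\ell\le\mathrm{hi}$ still holds.

A source that moved is now on a worker of load $k$, for the integer $k$ of its violation. By the second claim of Lemma 18, all its neighbors have load at least $k-1$. So it is in no violation.

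Suppose a source that did not move is in a violation $(w,s,w')$ of the final assignment. Lemma 18 applies to the final assignment, and shows that $\ell_w\ne[L_w]$ and $\ell_{w'}\ne[L_{w'}]$. So neither worker was touched. The violation was then already present before line 4, which contradicts maximality. Hence the output is $\epsilon$-stable.

Finally, Lemma 13 gives $L_w\le\frac32L_w^*+\frac12$, and
$$|\ell_w-L_w^*|\le1+2t_w+\tfrac{\sqrt\epsilon}2(1+L_w^*)\le\sqrt\epsilon L_w^*+2 .\qquad ◀$$

## 5 Improved algorithm for large loads in the LOCAL model

At most $n^{1/3}$ workers can have load above $n^{2/3}$. With unbounded messages, each connected group of such workers can solve its part of the problem directly. The difficulty is to do so without disturbing the lighter workers. We achieve this by charging a small price for every unit of load that is moved.

▶ **Theorem 19.** *Given $\Lambda\ge\max\{1,\mathsf{OPT}\}$, a stable assignment can be computed deterministically in $\min\{\sqrt\Lambda,n^{1/3}\}\log^{O(1)}n$ LOCAL rounds. The same holds for stable orientations of simple graphs with $n$ vertices.*

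Let $K=n^{2/3}$ and $\gamma=1/60$. Let $x$ be the output of Algorithm 2 for $\epsilon=1/K$, and let $L=L(x)$. Call a worker *heavy* if $L_w\ge K$. Let $y$ be a fractional assignment minimizing
$$\Gamma(y)=\tfrac12\|L(y)\|_2^2+\gamma\|y-x\|_1,$$
and write $\hat L=L(y)$. Moving a small amount between two edges of a source gives the optimality conditions
$$\hat L_w\le\hat L_{w'}+2\gamma\qquad\text{if }y_{s,w}>0\text{ and }w'\in N_s, \tag{6}$$
$$\hat L_w\ge\hat L_{w'}+2\gamma\qquad\text{if }y_{s,w}<x_{s,w}\text{ and }y_{s,w'}>x_{s,w'}. \tag{7}$$

▶ **Lemma 20.** *The assignments $x$ and $y$ differ only on edges at heavy workers.*

**Proof.** Let $D=\hat L-L$. Both assignments are $(1/K,K)$-balanced. By Lemma 8, every ratio $(K+\hat L_w)/(K+L_w)$ lies in $[0.9,1.1]$. In particular,
$$L_w\le4K\ \Rightarrow\ |D_w|\le K,\qquad\qquad\hat L_w\le2K\ \Rightarrow\ L_w\le3K. \tag{8}$$

View $y-x$ as a flow whose steps $w\to s\to w'$ are the triples in Eq. (7). It is acyclic, because $\hat L$ decreases at each step. So it decomposes into paths, each leading from a worker with $D<0$ to a worker with $D>0$.

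Consider a step with $L_{w'}\le3K$. It has $x_{s,w}>0$, so Lemma 13 and Eq. (7) give
$$L_w-L_{w'}\le\gamma\le D_w-D_{w'}. \tag{9}$$

Suppose that a path contains a worker $v$ with $L_v<K$. By Eq. (8), $\hat L_v\le2K$ and $L_v-D_v\le2K$. All later workers on the path have $\hat L\le2K$, and hence $L\le3K$.

We claim that all earlier workers satisfy $L\le3K$ and $L-D\le2K$. If this holds at $w'$, then Eq. (9) gives $L_w\le4K$ and $L_w-D_w\le2K$ at its predecessor $w$. Eq. (8) then gives $L_w\le3K$.

So Eq. (9) holds at every step, and $D$ decreases along the whole path. This is impossible, since the path starts with $D<0$ and ends with $D>0$. ◀

**Proof of Theorem 19.** We first give a randomized algorithm with $n^{1/3}\log^{O(1)}n$ rounds.

By Lemma 20, we may minimize $\Gamma$ over the edges at heavy workers only. This problem splits over the connected components formed by those edges. A component has at most $n/K$ workers, so it can be collected and solved in $O(n^{1/3})$ rounds.

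The same bound holds for orientations, where $n$ counts only vertices. Fix a vertex of a component, and pick one heavy vertex of the component at each distance $0,3,6,\dots$ from it. These vertices have disjoint neighborhoods of size at least $K$. So the component lies within distance $O(n/K)$ of the fixed vertex.

Now run lines 2–4 of Algorithm 1 on $y$, with $1/\epsilon=|S|+|W|$. Eq. (6) implies Eq. (4) for $y$. To keep the sparsification fast, we replace line 5 of Algorithm 3 as follows.

Consider the multigraph on the workers whose edges are the $m$ pairs. In $O(\log n)$ rounds, it can be randomly partitioned into clusters of diameter $O(\log n)$ so that each edge is cut with probability at most $1/4$ [21]. Cut pairs get $f_j=0$. Each cluster chooses, on its internal pairs, a vertex of the polytope $\{f:\|f\|_\infty\le1,\ Mf=0\}$. It negates this vertex if more coordinates equal $-1$ than $1$.

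In each cluster, the number of coordinates in $(-1,1)$ is at most the number of its workers with active edges. In the case of Lemma 15 where deletions are needed, at most $m/4$ workers have active edges. So at least $(3m/4-m/4)/2=m/4$ edges are deleted in expectation, as before. The loads do not change at all.

The conclusion of Lemma 15 therefore holds after $O(\log^2n)$ rounds. The stability proof in Sections 4.4 and 4.5 uses only that conclusion and Eq. (4). Since all loads are at most $1/\epsilon$, the output is stable.

We use this algorithm or Corollary 7, whichever is faster. Stability can be checked in $O(1)$ rounds. For such problems, a $T$-round LOCAL algorithm that fails with probability below $1/n$ can be made deterministic with $T\log^{O(1)}n$ rounds [16, 24]. ◀

Theorem 19 and the lower bounds in Appendix B together give Theorem 3.

## A Missing proof from Section 4

**Proof of Lemma 12.** Let $\psi(v)=F(y)+\langle g,v-y\rangle+\frac\mu2\|v-y\|^2$, so that $\psi\le F$ on $Q^+$. Since $(1-\tau)u+\tau z'-y=\tau(z'-z)$,
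$$F(y)+\tau\langle g,z'-z\rangle\le(1-\tau)F(u)+\tau\psi(z').$$

The point $z'$ minimizes the $\mu$-strongly convex function $\tau\psi(v)+\frac{(1-\tau)\mu}2\|v-z\|^2$ over $Q$. Comparing with $v^*\in Q$ gives
$$\tau\psi(z')+\tfrac{(1-\tau)\mu}2\|z'-z\|^2+\tfrac\mu2\|z'-v^*\|^2\le\tau F(v^*)+\tfrac{(1-\tau)\mu}2\|z-v^*\|^2 .$$

Add these two inequalities to Eq. (3), and subtract $F(v^*)$ from both sides. ◀

## B Tightness

We build two instances that look the same near one worker but force different loads on it. As in the example in [2, Appendix B], the instances grow at a slow geometric rate. That example limits proportional allocation, whereas the bound here applies to every algorithm.

▶ **Theorem 21.** *There is a constant $c_0>0$ with the following property. Consider a LOCAL algorithm that finds a stable assignment with probability greater than $1/2$ on every instance with $n\ge2$ nodes and maximum degree at most $d$. It needs at least*
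$$c_0\min\big\{\sqrt{d/\log n},\ (n/\log n)^{1/3}\big\}-3$$
*rounds. If $d\le n^{3/5}$, it needs at least $c_0\min\{d,\sqrt{d\log n}\}-3$ rounds. Both bounds allow shared randomness, and both hold for stable orientations of simple graphs with $n$ vertices.*

**Proof.** Let $q,j,\kappa$ be positive integers, to be chosen later. Put
$$g=500q\kappa,\qquad b=2qg=1000q^2\kappa,\qquad r=qj.$$

*The instances.* The workers form a rooted tree of depth $r$. Each worker $v$ has a label $m_v$, and the root has label 0. Consider a worker $v$ at depth less than $r$.

- If $m_v<(2q-1)g$, it has one child, with label $m_v+g$.
- If $m_v=(2q-1)g$, it has two children, each with label $qg$.

In both cases the labels of the children sum to $m_v+g$. Each level has at most $2^j$ workers.

In instance $I_0$, there are $m_v$ sources adjacent to $v$ and its parent, and $b-m_v$ private sources adjacent only to $v$. Instance $I_1$ is the same, except that each leaf has $b+g$ private sources.

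In $I_0$, sending every shared source away from the root gives every worker load $b$. In $I_1$, sending every shared source toward the root gives every worker load $b+g$.

For orientations, replace each worker by a copy of $\mathbb Z_{3b+1}$. Replace $k$ private sources by the edges $\{i,i+a\}$, for all $i$ and $1\le a\le k$, inside the copy. Replace $m$ shared sources by the edges from $i$ in the parent's copy to $i+a$ in the child's copy, for all $i$ and $1\le a\le m$. The graph is simple because $k\le3b/2$ and $m<b$. It again has orientations with constant loads $b$ and $b+g$, respectively.

In both versions, the maximum degree is at most $4b$, and the number of nodes is at most $Z=4b(r+1)2^j$. We will ensure that
$$4b\le d\qquad\text{and}\qquad Z\le\min\{n,e^\kappa\}. \tag{10}$$

*The load of the root.* A stable assignment is $(1/b,b)$-balanced, and so is an assignment with constant loads. Let $\ell$ be the load of the root, or of a fixed vertex in its copy, in a stable assignment. By Lemma 8, $\ln(b+\ell)$ is within
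$$2\sqrt{\kappa/b}+1/b\le3\sqrt{\kappa/b}<\frac1{10q}$$
of $\ln(2b)$ in $I_0$, and within the same distance of $\ln(2b+g)$ in $I_1$. These two targets differ by $\ln(1+\frac1{4q})\ge\frac1{5q}$. So no value of $\ell$ is possible in both instances.

Pad both instances to $n$ nodes with isolated workers, and use the same identifiers on their common part. The instances differ only at distance at least $r$ from the root. After at most $r-2$ rounds, $\ell$ therefore has the same distribution in both. The algorithm then succeeds with probability at most $1/2$ on one of them. Hence it needs at least $r-1$ rounds.

*Parameters.* For the first bound, take $\kappa=\lceil\ln n\rceil$ and $j=1$. Let $q$ be the largest integer with $4000q^2\kappa\le d$ and $16000q^3\kappa\le n$. If $q\ge1$, then Eq. (10) holds. If $q=0$, the bound is trivial for small $c_0$.

For the second bound, we may similarly assume that $d$ exceeds a large constant. Take
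$$\kappa=\min\{\lceil\ln n\rceil,\lfloor d/4000\rfloor\},\qquad q=\big\lfloor\sqrt{d/(4000\kappa)}\big\rfloor,\qquad j=\lfloor\kappa/20\rfloor.$$
Then $4b\le d$ and $Z\le d^{3/2}\sqrt\kappa\,2^{\kappa/20}$. This is at most $n$, because $d\le n^{3/5}$. It is also at most $e^\kappa$, whichever term attains the minimum defining $\kappa$. So Eq. (10) holds, and $r=\Omega(\sqrt{d\kappa})=\Omega(\min\{d,\sqrt{d\log n}\})$. ◀

▶ **Remark 22.** No load in these instances can exceed $d$, so every $(1/d)$-stable assignment is stable. The dependence on $\epsilon$ in Theorem 6 is therefore optimal, up to polylogarithmic factors, for $\epsilon\ge n^{-2/3}$. We have not determined the CONGEST complexity for $d$ beyond $n^{2/3}$, or whether Theorem 6 can be derandomized in that model. Our results do not cover indivisible sources of unequal sizes.
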